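# Local spatio-temporal Gaussian fields with Matérn marginals in both space and time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion-based extension of Gaussian Matérn fields has a Matérn covariance in space, but in general not in time. We determine how far this can be improved without fractional operators. We consider stationary, spatially isotropic Gaussian fields on $\mathbb R^d\times\mathbb R$ with rational spectral density, and ask for exactly Matérn marginals with smoothness $\nu_s$ in space and $\nu_t$ in time. For even $d$, such a field exists if and only if $\nu_s$ is rational and $2\nu_t$ is an integer. For odd $d$, it exists if and only if both parameters are rational and the ratio of Beta values $B(\frac12,\nu_s)/B(\frac12,\nu_t)$ is algebraic. The impossibility results cover operators of every order, including all Markov fields in the class. The constructed fields have strictly positive rational spectra, but need not be Markov.

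## 1 Introduction

### 1.1 Marginal properties of spatio-temporal models

A space-time model is usually interpreted through its marginal covariances: the covariance in space at a fixed time, and the covariance in time at a fixed location. Its computational cost depends instead on the operators that generate it. Local operators, meaning differential operators of integer order, give sparse matrices. One would like a model to have both familiar marginals and local operators.

Lindgren et al. (2024) introduced the family DEMF$(\alpha_t,\alpha_s,\alpha_e)$, whose spectral density is, up to scaling,
$$
\{\omega^2+(1+|\xi|^2)^{\alpha_s}\}^{-\alpha_t}(1+|\xi|^2)^{-\alpha_e},\qquad (\xi,\omega)\in\mathbb R^d\times\mathbb R .
$$
They showed that the spatial marginal is Matérn with $\nu_s=\alpha_e+\alpha_s(\alpha_t-\frac12)-\frac d2$, and that the temporal smoothness is $\nu_t=\min(\alpha_t-\frac12,\nu_s/\alpha_s)$. The temporal marginal is Matérn in the separable case $\alpha_s=0$. Otherwise, for $d=2$, its spectrum is hypergeometric.

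We ask whether a better choice of local operators can make both marginals Matérn. For the smoothness pair of their iterated diffusion model, the answer is yes on $\mathbb R^2$ and no on $\mathbb R^3$. We give the answer for every pair and every dimension.

### 1.2 Matérn covariances and local operators

With unit scale, the Matérn covariance of smoothness $\nu$ on $\mathbb R^d$ has spectrum proportional to $(1+|\xi|^2)^{-\nu-d/2}$. Stationary Markov fields have spectra of the form $1/P$ with $P$ a polynomial (Rozanov, 1977), which is the basis of the sparse representations of Lindgren et al. (2011).

Sums of Markov fields, nested stochastic partial differential equations (SPDEs; Bolin and Lindgren, 2011), and components of finite constant-coefficient systems driven by white noise all have rational spectra. Conversely, a non-negative rational function is a sum of squares of rational functions by Artin's theorem. A field with rational spectrum is therefore a finite sum of independent solutions of equations $P_j(\partial)u_j=Q_j(\partial)\mathcal W_j$, with white noises $\mathcal W_j$. We take rationality of the spectrum as the definition of a local model.

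### 1.3 Earlier spatio-temporal constructions

There are two standard local models with two Matérn marginals. One is the separable product, when $\nu_s+d/2$ and $\nu_t+1/2$ are integers. The other is the Matérn field on $\mathbb R^{d+1}$, when $\nu_s=\nu_t$ and $\nu_s+(d+1)/2$ is an integer. Fuentes et al. (2008) interpolate between the product and isotropic forms with a single smoothness parameter; see also Faouzi et al. (2023).

Stein (2005) controls the two smoothness indices separately, without prescribing the marginals. Horrell and Stein (2017) and Carrizo Vergara et al. (2022) give constructions with one prescribed marginal. For fractional DEMF models, Furset et al. (2026) develop rational approximations in time. We know of no earlier result that determines which pairs of Matérn marginals a local model can have exactly.

### 1.4 Outline

Section 2 states the classification. Section 3 explains the obstruction and gives examples, and Section 4 presents the construction. Section 5 is a discussion. The appendices contain the quoted results and the longer proofs.

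## 2 Local models with two Matérn marginals

**Definition 1.** A *local model* is a stationary Gaussian field on $\mathbb R^d\times\mathbb R$ with spectral density $S(\xi,\omega)=R(|\xi|^2,\omega^2)$, where $R$ is a real rational function. A pair $(\nu_s,\nu_t)$ is *attainable* if some local model has Matérn marginal covariances with smoothness $\nu_s$ in space and $\nu_t$ in time.

The definition includes spatial isotropy. It places no restriction on the degree or the real coefficients of $R$.

**Theorem 1.** *Let $d\ge1$ and $\nu_s,\nu_t>0$. The pair $(\nu_s,\nu_t)$ is attainable if and only if both numbers are rational and one of the following holds:*

1. *$d$ is even and $2\nu_t$ is an integer;*
2. *$d$ is odd and $B(\frac12,\nu_s)/B(\frac12,\nu_t)$ is algebraic.*

*For an attainable pair, the variance and the two ranges can be chosen freely, and $S$ can be taken to be a ratio of two polynomials that are strictly positive on $\mathbb R^{d+1}$.*

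The proof is completed in Section 4. Rescaling $S$, $\xi$ and $\omega$ preserves rationality, so we use unit variance and unit scales. Put
$$
\alpha=\nu_s+\tfrac d2,\quad \beta=\nu_t+\tfrac12,\quad X=(1+|\xi|^2)^{-1},\quad Y=(1+\omega^2)^{-1}.
$$
The task is then to find a rational probability density $S$ with marginal densities $m_s\propto X^\alpha$ and $m_t\propto Y^\beta$. We call $R$, or $S$, *regular* if the denominator of $R$ has no zero on $[0,\infty)^2$.

## 3 Attainable smoothness parameters

### 3.1 The arithmetic obstruction

The variance can be computed from either marginal. For a local model, the two computations must agree even after the coefficients have been replaced by algebraic numbers.

**Proposition 1.** *The conditions in Theorem 1 are necessary.*

*Proof.* If a rational function $h$ is integrable on $\mathbb R$, then $\pi^{-1}\int h$ is $2i$ times the sum of its residues in the upper half-plane. For bounded degree, this is a semialgebraic function of the coefficients of $h$, defined over $\mathbb Q$.

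The spatial condition says that, for some $a>0$ and almost all $v>0$,
$$
\int_{\mathbb R}R(v,\omega^2)\,d\omega=\pi a(1+v)^{-\alpha}. \tag{1}
$$
Hence $(1+v)^{-\alpha}$ is semialgebraic on an interval, so $\alpha$ is rational. The exceptional set in (1) is then semialgebraic, and therefore finite. Thus (1) is a semialgebraic condition on $a$ and the coefficients of $R$.

Let $d$ be odd. In polar coordinates, the temporal condition is
$$
\int_{\mathbb R}x^{d-1}R(x^2,\omega^2)\,dx=\pi b(1+\omega^2)^{-\beta},\qquad b>0, \tag{2}
$$
so $\beta$ is also rational. Fix the degrees of $R$. The triples $(R,a,b)$ that satisfy (1), (2), $a,b>0$, and $R\ge0$ on the positive quadrant form a non-empty semialgebraic set defined over $\mathbb Q$. By (A1) in Appendix A, this set has a point with algebraic coordinates. At that point, Tonelli's theorem gives
$$
a\,B(\tfrac d2,\nu_s)=b\,B(\tfrac12,\nu_t).
$$
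Since $B(\frac d2,\nu_s)$ is a rational multiple of $B(\frac12,\nu_s)$, condition 2 follows.

For even $d$, the radial integral contains logarithms. That case is proved in Appendix C.1. ∎

### 3.2 Examples

**Corollary 1.** *Let $d$ be odd and let $\nu_s,\nu_t>0$ be rational.*

1. *If $2\nu_s$ or $2\nu_t$ is an integer, the pair is attainable exactly when $\nu_s-\nu_t\in\mathbb Z$.*
2. *Otherwise it is attainable whenever $\nu_s-\nu_t\in\mathbb Z$ or $\nu_s+\nu_t-\frac12\in\mathbb Z$. There are further attainable pairs, such as $(\frac14,\frac1{12})$.*

*Proof.* The value $B(\frac12,\nu)$ is rational for integer $\nu$, and a rational multiple of $\pi$ for $\nu\in\mathbb Z+\frac12$. For other rational $\nu$, it is neither algebraic nor an algebraic multiple of $\pi$, by Lemma 6. Since $\pi$ is transcendental, part 1 follows.

Part 2 follows from the recurrence, reflection and triplication formulas for $\Gamma$, which give
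$$
\frac{B(\frac12,\nu+1)}{B(\frac12,\nu)}=\frac{2\nu}{2\nu+1},\qquad
\frac{B(\frac12,\nu)}{B(\frac12,\frac12-\nu)}=\cot\pi\nu,\qquad
\frac{B(\frac12,\frac1{12})}{B(\frac12,\frac14)}=2\cdot3^{1/4}\sin\frac{5\pi}{12}.\quad∎
$$

Table 1 applies the classification to DEMF smoothness pairs. A separable local model has rational marginal spectra, so it requires $\alpha,\beta\in\mathbb N$. Every other attainable pair needs non-separability. On $\mathbb R^2$, for instance, any rational spatial smoothness can be combined with an exactly exponential temporal covariance.

**Table 1.** Whether some local model has two Matérn marginals with the smoothness of the given DEMF model.

| $d$ | Model | $\nu_s$ | $\nu_t$ | Attainable |
|---|---|---|---|---|
| 1 | DEMF(1,2,0), heat equation | 1/2 | 1/4 | No |
| 2 | DEMF(1,2,1), critical diffusion | 1 | 1/2 | Yes, separably |
| 2 | DEMF(1,2,4/3) | 4/3 | 1/2 | Yes, only non-separably |
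| 2 | DEMF(2,2,0), iterated diffusion | 2 | 1 | Yes, only non-separably |
| 2 | DEMF(1,3,0) | 1/2 | 1/6 | No |
| 3 | DEMF(1,2,3/2), critical diffusion | 1 | 1/2 | No |
| 3 | DEMF(2,2,0), iterated diffusion | 3/2 | 3/4 | No |

## 4 Construction of the spectral density

In this section $\nu_s$ and $\nu_t$ are rational.

### 4.1 Matching one marginal

One marginal can always be matched, using the integral behind Balakrishnan's formula for fractional powers.

**Lemma 1.** *There are $\delta>0$ and integers $a,b$ with the following property. For every $L$, there are regular $S_1,S_2$, constants $c,C>0$ and an integer $L'\ge L$ such that $\int S_1\,d\omega=m_s$, $\int S_2\,d\xi=m_t$, and*
$$
cX^aY^{L'}\le S_1\le CX^{d/2+\delta}Y^L,\qquad cX^{L'}Y^b\le S_2\le CX^LY^{1/2+\delta}.
$$

*Proof.* For $\lambda\ge1$ and $t\in\mathbb R^e$, let
$$
K(\lambda,t)=\lambda^j/(\lambda^m+|t|^{2n}), \tag{3}
$$
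with integers $j$, $m\ge1$ and $n>e/2$. Its $t$-integral is proportional to $\lambda^{-\mu}$, where $\mu=m-j-me/(2n)$ can be any rational number. For small $\delta>0$,
$$
c\lambda^{j-m}(1+|t|^2)^{-n}\le K\le C\lambda^{-\mu+m\delta/n}(1+|t|^2)^{-e/2-\delta}.
$$

Now substitute $t\mapsto(1+|t|^{N-1})t$, with $N$ odd, and multiply by the Jacobian. The Jacobian is a polynomial in $|t|^2$ and is at least 1. The integral and the powers of $\lambda$ in both bounds are unchanged, while the last exponent becomes $-e/2-N\delta$.

Apply this with $(\lambda,t,\mu)=(X^{-1},\omega,\alpha)$ and $(Y^{-1},\xi,\beta)$, and normalise. Choose $\delta$ small and then $N$ large. ∎

### 4.2 Matching both marginals

We first solve the problem without positivity. Let $\epsilon=0$ for odd $d$ and $\epsilon=1$ for even $d$.

**Definition 2.** A *signed coupling* is a function $p(x,y)=x^\epsilon R(x^2,y^2)$ on $(0,\infty)^2$, with $R$ real, rational and regular, such that
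$$
|p(x,y)|\le C(1+x)^{-1-\delta}(1+y)^{-1-\delta}\quad\text{for some }\delta>0,
$$
and whose marginals are the densities of $|\xi|$ under $m_s$ and of $|\omega|$ under $m_t$.

**Proposition 2.** *Under either condition of Theorem 1, a signed coupling exists.*

*Proof.* See Appendix C.2. ∎

**Proposition 3.** *If a signed coupling exists, there is a regular, strictly positive $S$ with marginals $m_s$ and $m_t$.*

*Proof.* See Appendix C.3. ∎

*Proof of Theorem 1.* Proposition 1 gives necessity, and Propositions 2 and 3 give sufficiency. The denominator of a regular $S$ has constant sign on $\mathbb R^{d+1}$, so both polynomials can be taken positive. ∎

## 5 Discussion

Some of the non-Matérn temporal behaviour of DEMF models is unavoidable. For the pairs marked "No" in Table 1, no increase in operator order or in the number of latent components gives a local model with two Matérn marginals. For pairs such as $(2,1)$ on $\mathbb R^2$, the limitation belongs only to the particular family.

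The results concern exact marginals of stationary, spatially isotropic fields on Euclidean space. They do not limit the accuracy of approximations. With fractional operators, the separable product gives every pair.

Our construction is an existence proof. It gives no useful bound on the operator order, and the resulting fields need not be diffusive. We have not determined which attainable pairs can be realised with a spectrum of the Markov form $1/P$.

## A Quoted results

**(A1) Tarski–Seidenberg** (Bochnak et al., 1998). A subset of $\mathbb R^n$ defined by polynomial inequalities over $\mathbb Q$, logical connectives and real quantifiers is semialgebraic over $\mathbb Q$. If it is non-empty, it has a point with algebraic coordinates.

**(A2) Runge approximation** (Behnke and Stein, 1949). Let $K$ be a compact proper subset of a compact connected Riemann surface. A function holomorphic near $K$ is a uniform limit on $K$ of meromorphic functions. Their poles can be chosen to avoid $K$ and any given finite set.

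**(A3) The subgroup theorem for 1-motives** (Huber and Wüstholz, 2022). Let $M$ be a 1-motive over $\overline{\mathbb Q}$, and let $\gamma$ belong to its rational singular realisation $V(M)$. There is a submotive $M_1$ with $\gamma\in V(M_1)$ such that every de Rham class over $\overline{\mathbb Q}$ with zero period on $\gamma$ vanishes on $M_1$. If $M$ is an abelian variety, then $M_1$ is an abelian subvariety.

**(A4) Curves.** Every symplectic automorphism of the integral first homology of a closed oriented surface is induced by a diffeomorphism (Farb and Margalit, 2012). Every homomorphism between Jacobians is induced by a correspondence, and every abelian subvariety is the image of an idempotent endomorphism with rational coefficients (Birkenhake and Lange, 2004).

## B Marginals attached to cycles on curves

This appendix shows that marginals of rational functions obey the formal rules for periods along closed cycles, in the spirit of Kontsevich and Zagier (2001).

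### B.1 Definitions

Let $\mathcal B$ be the space of complex rational functions $k(x,y)$ whose denominator has no zero on $\mathbb R^2$, and which are $O\{(1+|x|)^{-1-\delta}(1+|y|)^{-1-\delta}\}$ for some $\delta>0$. Write $f\sim g$ if some $k\in\mathcal B$ has $\int k\,dy=f$ and $\int k\,dx=g$. This relation is linear and symmetric, and it implies $\int f=\int g$.

Call $f$ *null* if $f\sim0$, and write $f\equiv g$ if $f-g$ is null. An integrable rational function with integral zero is null, as one sees by multiplying it by a Cauchy density in the other variable.

The set $\mathcal A=\{f:f\sim f\}$ is a vector space containing the null functions. By linearity,
$$
\text{for }f\in\mathcal A:\qquad f\sim g\iff f\equiv g,\quad\text{and then }g\in\mathcal A. \tag{4}
$$

Let $C$ be a compact connected Riemann surface, and let $\eta$ be a differential of the second kind, meaning a meromorphic 1-form without residues. For a meromorphic function $z$, put $L_z=z^{-1}(\mathbb R\cup\{\infty\})$, oriented as the boundary of $\{\operatorname{Im}z>0\}$. Call $z$ *admissible* if it is non-constant and $L_z$ avoids the poles of $\eta$, or if it is a non-real constant.

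A *piece* is an open and closed subset $c$ of $L_z$. It is a 1-cycle. Define a function $D(z,c)$ on $\mathbb R$ by
$$
D(z,c)\,dx=z_*(\eta|_c),
$$
where $z_*$ sums over the points with $z=x$. Its integral is $\int_c\eta$. The function $D(z,L_z)$ is rational with integral zero, so it is null.

### B.2 Dependence on the homology class

For admissible $w$, put
$$
E_w(p,y)=\frac1{2\pi i}\Big(\frac1{y-w(p)}-\frac1{y+i}\Big).
$$
For $p\notin L_w$, its $y$-integral is 1 if $\operatorname{Im}w(p)>0$, and 0 otherwise.

Let $U\subset C$ be open, with piecewise smooth boundary avoiding the poles of $\eta$. Suppose that $w$ takes no finite real value on $\partial U$, and that $L_w\cap U$ is compact. The residue theorem gives
$$
\int_{\partial U}\eta E_w(\cdot,y)=-D(w,L_w\cap U)(y)+r(y), \tag{5}
$$
where $r$ collects the residues at the poles of $\eta$. The function $r$ is rational and integrable. Its integral is zero, because $\int E_w\,dy$ is locally constant near those poles and $\eta$ has no residues. So $r$ is null.

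**Lemma 2.** *If $z,w$ are admissible and $L_z\cap L_w=\emptyset$, then*
$$
D(z,L_z\cap\{\operatorname{Im}w>0\})\sim D(w,L_w\cap\{\operatorname{Im}z<0\}).
$$

*Proof.* If either function is constant, both sides are null. Otherwise define $k\,dx=z_*(\eta E_w)$, summing over all sheets. This is rational, and $k\,dx\,dy$ is holomorphic near $(\mathbb R\cup\{\infty\})^2$, so $k\in\mathcal B$. Its first marginal is the left-hand side. By (5), its second marginal is congruent to $-D(w,L_w\cap\{\operatorname{Im}z>0\})$. Now add the null function $D(w,L_w)$. ∎

The next proof joins homologous cycles through successively disjoint ones. That idea comes from the complexes of cycles of Bestvina et al. (2010) and Hatcher (2008).

**Lemma 3.** *Every class $\gamma\in H_1(C,\mathbb Z)$ is represented by a piece $c$ of some admissible $z$. Every $D(z,c)$ lies in $\mathcal A$, and its class $\Phi_C(\eta,\gamma)$ modulo null functions depends only on $\eta$ and $\gamma=[c]$.*

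*Proof.* Let $\theta:C\to\mathbb R/2\pi\mathbb Z$ be smooth. Say that an admissible $z$ is *adapted* to $\theta$ if $\operatorname{Im}z$ has the sign of $\sin\theta$ wherever $|\sin\theta|\ge\frac1{10}$. Such a $z$ exists: approximate $\pm i$ using (A2), and add a small constant. If the set in question is all of $C$, take $z=\pm i$.

Then $c_\theta=L_z\cap\{\cos\theta>0\}$ is a piece. For a regular value $\theta_0$ near $\pi/4$, the region $\{\operatorname{Im}z>0,\ -\pi/4<\theta<\theta_0\}$ shows that $c_\theta$ is homologous to the level set $\theta^{-1}(\theta_0)$. By Poincaré duality, $\theta\mapsto[c_\theta]$ identifies homotopy classes of maps with $H_1(C,\mathbb Z)$.

Every piece $c\ne\emptyset,L_z$ arises in this way. To see this, take a smooth approximation to
$$
\theta(p)=\pm\pi\,\frac{\operatorname{dist}(p,c)}{\operatorname{dist}(p,c)+\operatorname{dist}(p,L_z\setminus c)},
$$
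with the sign of $\operatorname{Im}z(p)$. The two excluded pieces have class zero and null $D$, as does the adapted pair $\theta=\pi/2$, $z=i$.

Suppose that $z$ is adapted to $\theta$, that $w$ is adapted to $\theta'$, and that $|\theta'-\theta-\pi/2|<\frac1{10}$ everywhere. On $L_z$, the function $\operatorname{Im}w$ has the sign of $\cos\theta$. On $L_w$, the function $\operatorname{Im}z$ has the sign of $-\cos\theta'$. The two sets are disjoint, and Lemma 2 gives $D(z,c_\theta)\sim D(w,c_{\theta'})$.

Now let $\vartheta_t$, $0\le t\le1$, be a smooth homotopy. For any large $M$, the maps
$$
\theta_k=\vartheta_{k/M}+k\pi/2-k\varepsilon_M/M,\qquad \varepsilon_M=(M\pi/2)\bmod 2\pi,
$$
join its endpoints in $M$ steps of this kind. Choosing adapted functions gives $D_0\sim D_1\sim\dots\sim D_M$.

For odd $M$, the alternating sum of the pairs $(D_0,D_1),(D_2,D_1),(D_2,D_3),\dots$ gives $D_0\sim D_M$. Taking equal endpoints shows that $D_0\in\mathcal A$. For general endpoints, (4) then gives $D_0\equiv D_M$. ∎

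**Lemma 4.** *The map $\Phi_C$ extends to rational homology, is bilinear, and vanishes on exact forms. For a non-constant holomorphic map $\phi:C'\to C$,*
$$
\Phi_{C'}(\eta',\phi^*\gamma)=\Phi_C(\phi_*\eta',\gamma),\qquad
\Phi_{C'}(\phi^*\eta,\gamma')=\Phi_C(\eta,\phi_*\gamma'). \tag{6}
$$

*Proof.* Linearity in $\eta$ is clear. The first identity in (6) follows by using $z\circ\phi$ and $\phi^{-1}(c)$, with $L_z$ avoiding the images of the poles of $\eta'$.

If $\eta=dh$, take $z$ and $w$ adapted to $\theta$ and $\theta+\pi/2$. If $z$ is constant, then $D=0$. Otherwise $\partial_x z_*(hE_w)$ lies in $\mathcal B$ and has marginals $D(z,c_\theta)$ and $0$.

For additivity in $\gamma$, first consider disjoint oriented simple closed curves. Let $\theta$ wind once across a thin annulus around each curve, and equal $\pi/2$ elsewhere. Then $c_\theta$ splits into pieces representing the individual curves. So $\Phi$ is additive on such collections, and parallel copies give linearity over $\mathbb Z$ on their span.

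Two classes with zero intersection lie in the span of an isotropic part of a symplectic basis. By (A4), that part is represented by disjoint curves. Hence $\Phi$ is homogeneous, extends to rational classes, and is additive on pairs with zero intersection.

Suppose that the genus is at least 2 and $a\cdot b\ne0$. Choose rational classes $a',b'$ orthogonal to both $a$ and $b$, with $a'\cdot b'=-a\cdot b$. Then $(a\pm a')\cdot(b\pm b')=0$, so
$$
\Phi(a+b)\pm\Phi(a'+b')=\Phi(a)+\Phi(b)\pm\{\Phi(a')+\Phi(b')\}.
$$
Adding the two equations proves additivity. For lower genus, pass to a branched cover and use the first identity in (6).

If $\phi$ is Galois with group $G$, averaging over $G$ gives
$$
\Phi_{C'}(\phi^*\eta,\gamma')=|G|^{-1}\Phi_{C'}(\phi^*\eta,\phi^*\phi_*\gamma')=\Phi_C(\eta,\phi_*\gamma').
$$
In general, lift $\gamma'$ rationally to a Galois closure, and apply this to the maps from the closure to $C'$ and to $C$. ∎

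### B.3 The Matérn densities

**Lemma 5.** *Let $d$ be odd, let $\nu>0$ be rational with $2\nu\notin\mathbb Z$, and let $f$ be the probability density on $\mathbb R$ proportional to $x^{d-1}(1+x^2)^{-\nu-d/2}$. There are $C$ and $\eta$ defined over $\overline{\mathbb Q}$, and a class $\gamma$, such that:*

1. *$\Omega=\int_\gamma\eta$ is a non-zero algebraic multiple of $B(\frac12,\nu)$;*
2. *$f\in\mathcal A$, and $f$ represents $\Phi_C(\eta,\gamma)/\Omega$.*

*Proof.* Let $n\ge3$ be the denominator of $\alpha=\nu+d/2$.

*Case 1: $n$ is odd.* By Lemma 1, some $k\in\mathcal B$ has first marginal $f$. The function $k(x,y)-nx^{n-1}k(x^n,y)$ shows that $f\equiv nx^{n-1}f(x^n)$. Take
$$
C:\ u^n=1+x^{2n},\qquad \eta=nx^{nd-1}u^{-n\alpha}dx .
$$
The form is holomorphic at infinity, so its poles lie at $u=0$. The automorphism $u\mapsto e^{2\pi i/n}u$ fixes those points and multiplies $\eta$ by $e^{-2\pi i\alpha}\ne1$. Hence the residues vanish.

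The branch $u>0$ over real $x$ closes up at infinity and is a piece of $L_x$. Its function $D$ is proportional to $x^{n-1}f(x^n)$, and its period is $B(\frac d2,\nu)$.

*Reduction for even $n$.* Choose an integer $l>\alpha$ and write $b=l-\alpha=(q+1)/n$, so that $q$ is even. Put $j=2l-d$, which is odd. The function $x^{d-1}y^q(1+x^2+y^n)^{-l}$ lies in $\mathcal B$, since $l>d/2+b$. Its marginals are positive multiples of $f$ and of
$$
g(y)=y^q(1+y^n)^{-j/2}.
$$
We have $\int g=\frac2nB(b,\nu)$. Since $b+\nu\in\mathbb Z+\frac12$, the reflection formula makes this an algebraic multiple of $B(\frac12,\nu)$. By (4), it suffices to represent $g$. Take
$$
C:\ u^2=1+x^n,\qquad \eta=x^qu^{-j}dx .
$$
This form is holomorphic at infinity, and the involution $u\mapsto-u$ shows that its residues vanish.

*Case 2: $4\mid n$.* The branch $u>0$ over real $x$ closes up at infinity. It is a piece with $D=g$.

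*Case 3: $n=2m$ with $m\ge3$ odd.* Let $\zeta=e^{i\pi/m}$. Let $\Lambda\subset C$ be the preimage of the two lines $x=\zeta^{\pm1}t$, $t\in\mathbb R\cup\{\infty\}$. On its finite part, $u$ is real and non-zero; let $s$ be its sign. Let $\infty_\pm$ be the points at which $u/x^m\to\pm1$.

On $\Lambda$, put $\psi=is\sqrt{1+x^2}$, with the principal root. This extends meromorphically to a neighbourhood of $\Lambda$, since near $\infty_\pm$ it equals $\mp ix\sqrt{1+x^{-2}}$. The quotient $\psi/(x-i)$ is holomorphic and non-zero near $\Lambda$. Applying (A2) to it, multiplying by $x-i$, and adding a small constant gives an admissible $w$ with $|w/\psi-1|<\frac1{10}$ on $\Lambda$.

On the two lines, $|\arg\sqrt{1+x^2}|\le\pi/3$. Hence $\operatorname{Im}w$ has the sign $s$, and $|\operatorname{Im}w|\asymp|w|\asymp1+|t|$. Define $k_\pm(t,y)\,dt=(\zeta^{\mp1}x)_*(\eta E_w)$. On $\Lambda$ we have
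$$
|\eta/dt|\le C(1+|t|)^{-2},\qquad |E_w|\le C(1+|t|)^{1/2}(1+|y|)^{-3/2},
$$
so $k_\pm\in\mathcal B$. Integration in $y$ selects the sheet $u>0$, so the first marginals are $e^{\pm2\pi ib}g$.

Let $U_\pm$ be the preimages of the sectors $|\arg(\pm x)|<\pi/m$. The second marginal of $k_+-k_-$ is the integral of $\eta E_w$ over $\partial U_--\partial U_+$. The function $w$ is non-real on the finite part of these boundaries. It is also non-real in the sectors near infinity, where $w/x$ is close to $\pm i$. So $c_\pm=L_w\cap U_\pm$ are compact, and (5) gives
$$
2i\sin(2\pi b)\,g\sim D(w,c_+)-D(w,c_-).
$$
The factor on the left is algebraic and non-zero. Take $\gamma=[c_+]-[c_-]$. ∎

Let $\mathcal L$ be the $\overline{\mathbb Q}$-span of 1 and the logarithms of non-zero algebraic numbers. It contains $\pi$. The following is a standard type of consequence of (A3).

**Lemma 6.** *If $\nu>0$ is rational and $2\nu\notin\mathbb Z$, then $B(\frac12,\nu)\notin\mathcal L$.*

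*Proof.* Otherwise the period $\Omega$ of Lemma 5 satisfies $\Omega+\Omega'=0$, where $\Omega'$ is a period of a product $M'$ of motives $[\mathbb Z\to0]$ and $[\mathbb Z\to\mathbb G_m]$. Apply (A3) to $\operatorname{Jac}(C)\times M'$.

The first factor has weight $-1$, and the second has weights $0$ and $-2$. They have no common subquotient, so $V(M_1)$ is the direct sum of its two projections. Hence $(\gamma,0)\in V(M_1)$, which gives $\Omega=0$, a contradiction. ∎

## C Collected proofs

### C.1 Proof of Proposition 1 for even $d$

Put $h(v,\omega)=v^{d/2-1}R(v,\omega^2)$, which is rational. The temporal condition is
$$
I(\omega):=\int_0^\infty h\,dv=\pi b(1+\omega^2)^{-\beta},\qquad b>0 .
$$
Let $v_j(\omega)$ be the poles of $h$ in $v$, and let $\rho_j(\omega)$ be their residues. For all but finitely many real $\omega$, partial fractions give
$$
I=A-\sum_j\rho_j\operatorname{Log}(-v_j), \tag{7}
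$$
where $A(\omega)$ is rational over the coefficient field of $h$. By Puiseux expansion, the leading term of (7) at infinity is a multiple of $\omega^q$ or $\omega^q\log\omega$ with $q$ rational. So $\beta$ is rational.

*Step 1: the logarithms reduce to constants.* Let $F$ be the splitting field of the poles over $\mathbb C(\omega)$. The sum in (7) is algebraic, so it has finite monodromy. Continuation around a place $p$ of $F$ adds $2\pi i\sum_j\rho_j\operatorname{ord}_p(v_j)$ to it each time. This quantity must therefore vanish for every $p$.

The divisor map is injective on $F^\times/\mathbb C^\times$, and $F$ is flat over $\mathbb Z$. Hence the element $\sum_j\rho_j\otimes(-v_j)$ of $F\otimes_{\mathbb Z}F^\times$ lies in $F\otimes\mathbb C^\times$. It is Galois invariant, so it equals $\sum_k\tau_k\otimes c_k$ for some $\tau_k\in\mathbb C(\omega)$ and $c_k\in\mathbb C^\times$.

List the pairs $(\rho_j,-v_j)$ and $(-\tau_k,c_k)$ together as $(r_l,z_l)$. The identity $\sum r_l\otimes z_l=0$ means that there are linearly independent integer vectors $m^{(1)},\dots,m^{(J)}$, and $s_1,\dots,s_J\in F$, with
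$$
\prod_l z_l^{m_l^{(n)}}=1\quad(1\le n\le J),\qquad r=\sum_n s_nm^{(n)}. \tag{8}
$$
Thus, for all but finitely many real $\omega$, the poles can be ordered so that (8) holds numerically.

*Step 2: passing to algebraic coefficients.* Whenever (8) holds, $\sum_lm_l^{(n)}\operatorname{Log}z_l=2\pi i\kappa_n$, where the integer $\kappa_n$ is a semialgebraic function of $z$ defined over $\mathbb Q$. Therefore
$$
N(\omega):=-\frac1\pi\sum_lr_l\operatorname{Log}z_l=-2i\sum_ns_n\kappa_n
$$
is semialgebraic in $\omega$ and all the coefficients. Equation (7) becomes
$$
I=A-\sum_k\tau_k\operatorname{Log}c_k+\pi N.
$$
For the given model, it follows that
$$
N=b(1+\omega^2)^{-\beta}+T(\omega)\quad\text{with }T\text{ rational}. \tag{9}
$$

Fix all degrees and the vectors $m^{(n)}$. Impose $R\ge0$, $a,b>0$ and $c_k\neq0$, together with (1), (8) and (9) outside finite sets. These conditions define a non-empty semialgebraic set of data $(R,a,b,\tau_k,c_k,T)$ over $\mathbb Q$. By (A1), it has an algebraic point.

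At that point $h$ is integrable by (1), so (7) still applies. It gives
$$
I=\pi b(1+\omega^2)^{-\beta}+G,\qquad G=A+\pi T-\sum_k\tau_k\operatorname{Log}c_k .
$$

*Step 3: comparing the variances.* The rational function $G$ is integrable, and its residues lie in $\mathcal L$. So $\int G\in\pi\mathcal L$. Tonelli's theorem gives
$$
\pi aB(\tfrac d2,\nu_s)=\pi bB(\tfrac12,\nu_t)+\int G .
$$
For even $d$, the number $B(\frac d2,\nu_s)$ is rational. Hence $B(\frac12,\nu_t)\in\mathcal L$, and Lemma 6 gives $2\nu_t\in\mathbb Z$. ∎

### C.2 Proof of Proposition 2

**Even $d$.** We work with $v=x^2$ and with regular rational functions of $(v,y^2)$ that are $O\{(1+v)^{-1-\delta}(1+|y|)^{-1-\delta}\}$. Call a pair of marginals on $(0,\infty)$ and $\mathbb R$ *realised* if it comes from such a function. Realised pairs form a vector space. We must realise $(f,m_t)$, where $f\propto v^{d/2-1}(1+v)^{-\alpha}$.

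If $q$ and $q'$ are even rational probability densities, then $(1+v)^{-2}(q-q')$ realises $(0,q-q')$. Let $q_0$ be the Cauchy density.

The tail $F(v)=\int_v^\infty f$ is $(1+v)^{-\alpha}$ times a polynomial of degree $d/2$. Take (3) with $\lambda=1+v$, $t=y$ and $\mu=\alpha$. Multiplying by that polynomial and a constant gives a rational $H$ with $\int H\,dy=F$. We have $H=O\{(1+v)^{-\delta}(1+|y|)^{-1-\delta}\}$, and differentiation in $v$ gains a factor $(1+v)^{-1}$. So $-\partial_vH$ realises $(f,H(0,\cdot))$, where $H(0,\cdot)$ is a rational density.

It follows that $(f,q)$ is realised for every even rational density $q$. This settles the case $\nu_t\in\mathbb Z+\frac12$.

Let $\nu_t$ be an integer. A multiple of $(1+v^2+y^2)^{-\nu_t-1}$ realises $(f_2,m_t)$, where $f_2\propto(1+v^2)^{-\nu_t-1/2}$ is a density on $(0,\infty)$. We have $\int_0^vf_2=A(v)/\sqrt{1+v^2}$, where $A$ is rational without real poles, $A(0)=0$, and $A(v)/v\to1$ as $v\to\infty$. Put
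$$
H_2=\frac1\pi\Big\{\frac1{1+y^2}-\frac{(1+v)A(v)}{(1+v)^2y^2+1+v^2}\Big\}.
$$
Then $\int H_2\,dy=\int_v^\infty f_2$, $H_2(0,\cdot)=q_0$ and $H_2(\infty,\cdot)=0$. The function $(1+y^2)H_2$ is analytic on $[0,\infty]\times(\mathbb R\cup\{\infty\})$, so $\partial_vH_2=O\{(1+v)^{-2}(1+y^2)^{-1}\}$. Hence $-\partial_vH_2$ realises $(f_2,q_0)$. Finally,
$$
(f,m_t)=(f,q_0)-(f_2,q_0)+(f_2,m_t).
$$

**Odd $d$.** Let $f\propto x^{d-1}(1+x^2)^{-\alpha}$ be a probability density on $\mathbb R$. It suffices to prove $f\sim m_t$. We can then take the real part, average over the signs of $x$ and $y$, and fold onto the quadrant.

By Lemma 6 and the transcendence of $\pi$, condition 2 of Theorem 1 leaves three cases.

*Both parameters lie in $\mathbb Z+\frac12$.* Both densities are rational, and we take their product.

*Both parameters are integers.* Let $g_\nu\propto(1+y^2)^{-\nu-1/2}$ be a probability density. The function $x^{d-1}(1+x^2+y^2)^{-\alpha-1/2}$ gives $f\sim g_{\nu_s}$. For an integer $\nu\ge1$, the function $\partial_y\{y(1+x^2+y^2)^{-\nu-1}\}$ lies in $\mathcal B$. Its marginals are $0$ and a non-zero multiple of $g_\nu-g_{\nu+1}$. So $g_{\nu_s}\equiv g_{\nu_t}$, and $f\sim m_t$.

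*Neither parameter lies in $\frac12\mathbb Z$.* By Lemma 5, $f$ and $m_t$ lie in $\mathcal A$ and represent $\Phi_{C_i}(\eta_i,\gamma_i)/\Omega_i$ for $i=1,2$ respectively. The ratio $\lambda=\Omega_1/\Omega_2$ is algebraic.

On $J=\operatorname{Jac}(C_1)\times\operatorname{Jac}(C_2)$, the de Rham class $\eta=(\eta_1,-\lambda\eta_2)$ is defined over $\overline{\mathbb Q}$ and has zero period on $\gamma=(\gamma_1,\gamma_2)$. By (A3) and (A4), there is $e\in\operatorname{End}(J)\otimes\mathbb Q$ with $e_*\gamma=\gamma$ and $e^*\eta=0$.

Let $\Phi=\Phi_{C_1}+\Phi_{C_2}$. The entries of $e$ are rational combinations of correspondences, so Lemma 4 gives
$$
\Phi(\eta,\gamma)=\Phi(\eta,e_*\gamma)=\Phi(e^*\eta,\gamma)=0 .
$$
This says that $f\equiv m_t$, and (4) gives $f\sim m_t$. ∎

### C.3 Proof of Proposition 3

Take $a,b$ from Lemma 1. Integrating its lower bounds shows that $a\ge\alpha$ and $b\ge\beta$. Fix an integer $k\ge\max(a,b)$, then $L>k+\max(\alpha,\beta)$, and take the corresponding $S_1,S_2,L'$.

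*Step 1: making the signed part decay quickly.* Let $p$ be the signed coupling, and let $p_1,p_2$ be the densities of $(|\xi|,|\omega|)$ under $S_1,S_2$. For odd $N\ge d$, put $\Pi_1p=Nx^{N-1}p(x^N,y)$, and define $\Pi_2$ in the same way for $y$. Each operator preserves the marginal of the other variable. Therefore
$$
p_1+p_2+(\Pi_1\Pi_2p-\Pi_1p_1-\Pi_2p_2)
$$
has the same marginals as $p$.

The bracket divided by $x^{d-1}$ is a regular rational function of $(x^2,y^2)$. The substitutions turn decay exponents $1+\delta$ into $1+N\delta$. For large $N$, we thus obtain a regular function
$$
S_0=S_1+S_2+T,\qquad T=O(X^LY^L),
$$
with marginals $m_s$ and $m_t$.

*Step 2: splitting off a non-negative part.* Let $\chi_s=(1-X^k)^M$ and $\chi_t=(1-Y^k)^M$, so that $X^k\le1-\chi_s\le MX^k$, and similarly for $\chi_t$. For small $\varepsilon>0$,
$$
U=\chi_s(S_1-\varepsilon X^aY^{L'})+\chi_t(S_2-\varepsilon X^{L'}Y^b)\ge0 .
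$$
The remainder is
$$
V=S_0-U=T+(1-\chi_s)S_1+(1-\chi_t)S_2+\varepsilon(\chi_sX^aY^{L'}+\chi_tX^{L'}Y^b).
$$
The quotient $V/(X^aY^b)$ extends continuously to $(X,Y)\in[0,1]^2$. Indeed, the contributions of the first three terms tend to zero as $XY\to0$, and the last term contributes a polynomial.

The spatial marginal $V_s$ of $V$ satisfies
$$
V_s\ge X^km_s+\varepsilon c\,\chi_sX^a-\int\chi_tS_2\,d\omega,\qquad c=\int Y^{L'}d\omega .
$$
The last integral is at most $CX^L\int\chi_tY^{1/2+\delta}d\omega$. By dominated convergence, this is below $X^km_s/2$ for all $\xi$ once $M$ is large. Then $V_s/X^a$ is continuous and strictly positive on $[0,1]$. The same argument applies to $V_t/Y^b$, where $V_t$ is the temporal marginal.

*Step 3: correcting the remainder.* The function $V^*=V_sV_t/\iint V$ has the same marginals as $V$. The quotient $V^*/(X^aY^b)$ is continuous and at least some $\kappa>0$.

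Hence $\Delta=(V^*-V)/(X^aY^b)$ is continuous on the square, and $E_1\Delta=E_2\Delta=0$. Here $E_1$ and $E_2$ average one variable against the probability measures proportional to $X^ad\xi$ and $Y^bd\omega$.

Choose a polynomial $\Delta_0(X,Y)$ within $\kappa/8$ of $\Delta$, and put $\Delta_1=(1-E_1)(1-E_2)\Delta_0$. This is a polynomial within $\kappa/2$ of $\Delta$, with $E_1\Delta_1=E_2\Delta_1=0$. Therefore
$$
S=S_0+X^aY^b\Delta_1
$$
is regular and has marginals $m_s$ and $m_t$. It is strictly positive, since
$$
S\ \ge\ U+V^*-\tfrac\kappa2X^aY^b\ \ge\ \tfrac\kappa2X^aY^b>0 .\qquad∎
$$
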